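# Approximate sufficientness postulates for Gibbs-type priors: a sharp log\* threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs-type priors are characterized by a "sufficientness" postulate: the probability of discovering a new species depends only on the sample size and on the number of observed species. We determine how accurately this postulate has to hold. Let $\omega_n$ be the largest difference between the log-odds of a discovery after two samples of size $n$ with equally many species. For every species sampling prior that gives positive probability to all partitions, we prove that
$$\liminf_{n\to\infty}\frac{\omega_1+\cdots+\omega_n}{\log^* n}\ \ge\ \Delta ,$$
where $\log^*$ is the iterated logarithm and $\Delta$ is the Hilbert projective distance from the prior to the Gibbs class. For such priors, a cumulative error $o(\log^* n)$ therefore forces the exact Gibbs form. Explicit reweightings of the Dirichlet process show that neither the rate nor the constant can be improved. If the number of species is bounded, even exponentially small errors do not force the Gibbs form.

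*Key words and phrases:* Bayesian nonparametrics, discovery probability, Gibbs-type priors, iterated logarithm, Johnson's "sufficientness" postulate, stability of characterizations.

## 1. INTRODUCTION

A species sampling model is a discrete random probability measure $\sum_{i\ge1}P_i\delta_{X_i^*}$ whose weights $P_1\ge P_2\ge\cdots$ sum to one, and whose locations are an independent random sample from a nonatomic distribution (Pitman [15]). The locations play no role below, so by a *prior* we mean the law $\mathscr P$ of the ranked weights. A sample of size $n$ displays $K_n=k$ species, with a list of frequencies $\lambda=(\lambda_1,\dots,\lambda_k)$ of *size* $|\lambda|=\sum_i\lambda_i=n$. Each partition of the sample with these frequencies has probability
$$p(\lambda)=\mathbb E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}P_{i_1}^{\lambda_1}\cdots P_{i_k}^{\lambda_k}.\tag{1}$$
This is the exchangeable partition probability function (EPPF). It is symmetric and obeys the addition rule
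$$p(\lambda)=p(\lambda,1)+\sum_{i=1}^kp(\lambda+e_i),\tag{2}$$
where $e_i$ raises the $i$-th frequency by one. The next observation belongs to a new species with probability $g(\lambda)=p(\lambda,1)/p(\lambda)$.

A sufficientness postulate selects a prior by naming the features of the sample that matter for prediction. The idea is due to Johnson [9]; see Zabell [21]. Postulates for the Dirichlet process were given by Regazzini [18] and Lo [13], and for the two parameter Poisson-Dirichlet process by Zabell [22]. Bacallado, Battiston, Favaro and Trippa [3] obtained the Gibbs-type priors of Gnedin and Pitman [7] from three assumptions:

- A1) $p(\lambda)>0$ for every $\lambda$;
- A2) $g(\lambda)$ is a function of $(n,k)$;
- A3) $p(\lambda+e_i)/p(\lambda)$ is a function of $(n,k,\lambda_i)$.

They also asked whether A1) can be relaxed. A characterization through A2), without A3), is Proposition 1 of De Blasi et al. [5]; see Lijoi et al. [12] for a recent account. These two results are the closest to ours.

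Related exact characterizations concern feature sampling (Camerlenghi and Favaro [4]), measure-valued urns (Sariev and Savov [20]) and the sufficiency of $K_n$ in population genetics (Joyce [10], Albuquerque et al. [1]). On the approximate side, Arbel and Favaro [2] compare predictive probabilities within the Gibbs class, and Gan and Ross [6] bound distances to the Dirichlet process by Stein's method. We know of no published result that derives the Gibbs form from an approximate version of A2).

An approximate version is natural, since one rarely believes that the frequencies are exactly irrelevant to discovery. Write $\lambda\sim\lambda'$ if the two lists have the same size and the same number of parts, and put $\mathrm{odds}(\lambda)=g(\lambda)/(1-g(\lambda))$. Under A1), we measure the violation of A2) by
$$\omega_n=\max_{\lambda\sim\lambda',\ |\lambda|=n}\log\frac{\mathrm{odds}(\lambda)}{\mathrm{odds}(\lambda')},\qquad \Omega(y)=\sum_{m\le y}\omega_m .\tag{3}$$
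In the urn scheme of [3], the odds are the weight of the black balls relative to that of the colored balls.

We show that, under A1), $\Omega(n)$ either vanishes identically or grows at least as fast as a multiple of $\log^*n$. Here $\log^*n$ is the number of natural logarithms needed to bring $n$ to a value at most one. We identify the best constant in this bound, and we construct non-Gibbs priors that attain the rate. Table 1 summarizes the results.

**TABLE 1.** *Exact and approximate forms of A2). The first three rows assume A1).*

| Assumption | Conclusion | Source |
|---|---|---|
| $\omega_n=0$ for all $n$ | Gibbs-type | [5]; with A3), [3] |
| $\liminf\Omega(n)/\log^*n=0$ | Gibbs-type | Proposition 1 |
| $\liminf\Omega(n)/\log^*n=\gamma<\infty$ | Within distance $\gamma$ of a Gibbs-type prior; the constant is optimal | Propositions 1, 2 |
| Bounded number of species, exponentially small errors | Need not be Gibbs-type | Proposition 4 |

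Section 2 collects the facts on Gibbs-type priors that we use. Section 3 presents the lower bound and Section 4 the examples. Section 5 discusses their scope. All proofs are in the supplementary material that follows it.

## 2. A BRIEF REVIEW OF GIBBS-TYPE PRIORS AND THEIR POSTERIORS

For $\beta\ge0$ let
$$W_\beta(\lambda)=\prod_{i=1}^k\prod_{j=1}^{\lambda_i-1}\big(1+(j-1)\beta\big).$$
A prior is of Gibbs type if its EPPF has the form $V_{n,k}W_\beta(\lambda)$. Its index is $\alpha=1-1/\beta\in[-\infty,1)$. For finite $\alpha$, $W_\beta(\lambda)$ differs from the usual product of ascending factorials $\prod_i(1-\alpha)_{\lambda_i-1}$ by a function of $(n,k)$. As in [7], we include $\alpha=-\infty$. This is necessary, because a uniform distribution on an unbounded random number of species satisfies A1)–A3).

We use four known facts.

**F1** (Kingman [11]; Pitman [16], Chapter 2). Nonnegative symmetric solutions of (2) are in linear one-to-one correspondence with finite measures on the set of ranked nonnegative sequences with sum at most one. For priors, the correspondence is (1).

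**F2** (Gnedin and Pitman [7], Theorem 12; [16], Chapters 3 and 4). For $\alpha<0$, a Gibbs-type prior is a mixture over $M$ of $M$-dimensional symmetric Dirichlet distributions with parameter $|\alpha|$. For $\alpha=-\infty$ these are read as point masses at $(1/M,\dots,1/M)$. For $\alpha=0$, it is a mixture of Dirichlet processes over the total mass $\theta\ge0$, and $K_n/\log n\to\theta$ almost surely. For $\alpha>0$, $K_n$ is almost surely either bounded or of exact order $n^\alpha$.

**F3.** Consider a Gibbs-type prior with finite $\alpha$. Given $\lambda$, the law of the ranked weights of the unobserved species depends only on $(n,k)$. Independently of them, the remaining mass is shared among the observed species in proportion to independent $\mathrm{Gamma}(\lambda_i-\alpha)$ variables.

To see this, lump the $k$ observed species into one class. The predictive probabilities of the lumped sequence involve $\lambda$ only through $(n,k)$. Within the class, draws follow an independent Pólya urn with initial weights $\lambda_i-\alpha$. See James [8] for more detailed descriptions.

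**F4** (Pitman [15], Corollary 20; Pitman and Yor [17], Proposition 21). Let $\alpha\in[0,1)$ and $\theta>0$, and write $\mathrm{PD}(\alpha,\theta)$ for the two parameter Poisson-Dirichlet prior. For $c>0$, let $\Xi_c$ be a $\mathrm{PD}(\alpha,c)$ sequence multiplied by an independent $\mathrm{Gamma}(c)$ variable. Let $\Xi_0$ be empty. The posterior of $\mathrm{PD}(\alpha,\theta)$ given $\lambda$ is obtained by normalizing the union of $\Xi_{\theta+k\alpha}$ with independent $\mathrm{Gamma}(\lambda_i-\alpha)$ atoms.

Moreover, the union of independent copies of $\Xi_c$ and $\Xi_{c'}$ is distributed as $\Xi_{c+c'}$. Indeed, for $\alpha=0$, $\Xi_c$ consists of the jumps of a gamma subordinator up to time $c$. For $\alpha>0$ it consists of the jumps, up to an independent $\mathrm{Gamma}(c/\alpha)$ time, of the subordinator with Lévy density $\alpha y^{-1-\alpha}e^{-y}/\Gamma(1-\alpha)$.

## 3. A LOWER BOUND FOR NON-GIBBS PRIORS

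The Hilbert projective distance between two priors is
$$d(\mathscr P,\mathscr Q)=\inf\{\log(b/a):\ 0<a\le b,\ \ a\mathscr Q\le\mathscr P\le b\mathscr Q\}\in[0,\infty].$$
For equivalent priors, this is the essential oscillation of $\log(\mathrm d\mathscr P/\mathrm d\mathscr Q)$. It is a strong notion of closeness. If $d(\mathscr P,\mathscr Q)\le\gamma$, then after any sample all posterior and predictive probabilities agree within a factor $e^{\gamma}$. Let $\Delta(\mathscr P)$ be the infimum of $d(\mathscr P,\mathscr Q)$ over Gibbs-type priors $\mathscr Q$.

**PROPOSITION 1.** *Let $\mathscr P$ satisfy A1), and let $\gamma=\liminf_{n\to\infty}\Omega(n)/\log^*n$. Then*
$$\gamma\ge\Delta(\mathscr P).$$
*More precisely, if $\gamma<\infty$, then there is a Gibbs-type prior $\mathscr Q$ with $d(\mathscr P,\mathscr Q)\le\gamma$. In particular, $\gamma=0$ if and only if $\mathscr P$ is of Gibbs type.*

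To express this as a rate for $\omega_n$, define
$$\ell(y)=y\quad(1\le y\le e),\qquad \ell(y)=y\,\ell(\log y)\quad(y>e),\qquad s(y)=\int_1^y\frac{\mathrm du}{\ell(u)} .$$
Thus $\ell(n)=n\cdot\log n\cdot\log\log n\cdots$, continued as long as the factors exceed one. Its base two analogue is familiar from Rissanen's universal prior on the integers [19]. Differentiation shows that $s(e^y)=s(y)+1$ for $y\ge1$. Hence $\log^*n=\lceil s(n)\rceil$ and $\sum_{m\le n}1/\ell(m)=\log^*n+O(1)$. Applying the same identity twice gives, for fixed $c>0$,
$$s(y^c)-s(y)=s(\log\log y+\log c)-s(\log\log y)\longrightarrow0\qquad(y\to\infty).\tag{4}$$

Proposition 1 therefore implies, under A1), that
$$\limsup_{n\to\infty}\ \ell(n)\,\omega_n\ \ge\ \Delta(\mathscr P).$$
If the errors $\omega_n$ are summable, or if they are $o(1/\ell(n))$, then they all vanish, and A3) holds as well.

The proof has four steps:

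i) a crude bound on $\Omega$ implies that the predictive probabilities of any two observed species are within a polynomial factor of each other;

ii) in a range of sample sizes where the errors are very small, the ratio $p(\lambda)/p(\lambda')$ hardly changes when singletons are appended to both lists, and i) extends this to species seen twice, three times, and so on;

iii) this gives an approximate Gibbs form, and by compactness $\mathscr P$ has a density bounded above and below with respect to some Gibbs-type prior;

iv) under a Gibbs-type prior, appending $e^{n^2}$ singletons erases from the posterior almost all information about the original frequencies, so the errors between $n$ and $e^{n^2}$ must pay for the whole departure from the Gibbs form.

About $\log^*N$ disjoint ranges as in iv) fit below $N$, which explains the rate. The linearity argument in step iii) is a quantitative version of those of Johnson (see [21]) and of Gnedin and Pitman [7]. The full proof is in Section S1.

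## 4. NON-GIBBS PRIORS THAT ATTAIN THE BOUND

Under the Dirichlet process with total mass $\theta$, the odds of a discovery are $\theta/n$. One can move any prescribed finite distance from the Gibbs class while changing these odds by essentially the least amount that Proposition 1 allows.

**PROPOSITION 2.** *For any $\theta,\delta,\varepsilon>0$ there is a prior $\mathscr P$ satisfying A1), with $\Delta(\mathscr P)=\delta$, such that for all sufficiently large $n$*
$$\omega_n\le\frac{(1+\varepsilon)\delta}{\ell(n)}\qquad\text{and}\qquad\max_{|\lambda|=n}\left|\log\frac{\mathrm{odds}(\lambda)}{\theta/n}\right|\le\frac{(1+\varepsilon)\delta}{\ell(n)} .$$
*Consequently, all limit points of $\Omega(n)/\log^*n$ lie in $[\delta,(1+\varepsilon)\delta]$.*

In particular, relative errors $o(1/n)$ in A2) do not force the Gibbs form. Neither do errors $o(1/(n\log n))$, and no fixed number of further iterated logarithms in the denominator is enough.

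The priors are explicit. For a ranked summable sequence $x$ with $x_1>0$, and for $v\ge1$, let
$$T_x(v)=\frac1{x_1}\sum_{i:\ x_i\ge x_1/v}x_i .$$
Fix $R\ge2$ and $\epsilon\in(0,1/4)$. Let $\chi$ equal one on $[0,\epsilon]$, equal zero on $[1-\epsilon,\infty)$, and be linear in between. Define
$$Y(x)=\int_R^\infty\big(s(T_x(v))-s(v)\big)_+\,\mathrm ds(v),\qquad\kappa(x)=\chi\big(\sqrt{2Y(x)}\big).\tag{5}$$
The function $\kappa$ is scale invariant. It equals one if the largest atom carries at least a fraction $1/R$ of the mass. It decreases to zero, extremely slowly, as atoms not much smaller than the largest one accumulate. The prior in Proposition 2 has density proportional to $e^{\delta\kappa}$ with respect to $\mathrm{PD}(0,\theta)$, with $R=2$ and $\epsilon$ small.

The same function shows that priors at the critical rate are plentiful, also around Zabell's rule.

**PROPOSITION 3.** *Fix $\alpha\in[0,1)$ and $\theta>0$. Let $\mathcal C$ be the class of priors at finite distance $d$ from $\mathrm{PD}(\alpha,\theta)$ for which*
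$$\mathrm{odds}(\lambda)=\frac{\theta+k\alpha}{n-k\alpha}\left(1+O\Big(\frac1{\ell(n)}\Big)\right)$$
*uniformly in $\lambda$, with a constant that may depend on the prior. Every prior that is absolutely continuous with respect to $\mathrm{PD}(\alpha,\theta)$ is a total variation limit of members of $\mathcal C$. The EPPF of an arbitrary prior is a pointwise limit of EPPFs of members of $\mathcal C$.*

Gibbs-type EPPFs satisfy $p(3,1)p(2,2,1)=p(2,2)p(3,1,1)$, which fails for the fixed weights $(1/2,1/4,1/4)$. Hence $\mathcal C$ contains non-Gibbs priors for every $\alpha\in[0,1)$ and $\theta>0$. Propositions 2 and 3 are proved in Section S2.

Finally, A1) says that the number of species in the population is not almost surely bounded by a constant. For the approximate postulate, this assumption cannot be dropped.

**PROPOSITION 4.** *For every $M\ge3$ there is a non-Gibbs prior with exactly $M$ species for which $\omega_n=O(e^{-cn})$, for some $c>0$. Here the maximum in (3) is taken over $k<M$, since $g=0$ when $k=M$.*

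The proof is in Section S3.

## 5. DISCUSSION

Under A1), the characterizations in [3] and [5] survive cumulative errors $o(\log^*n)$ in the log-odds of discovery, and they fail at any positive multiple of $\log^*n$. At that rate a quantitative conclusion remains: the prior is a bounded reweighting of a Gibbs-type prior.

Like A2) itself, the quantity $\omega_n$ concerns all samples. The lower bound uses samples with very many rare species, which may have tiny prior probability, so it makes no claim about typical samples. Also, the examples are only claimed to satisfy A2) at the stated rate. We have not studied approximate forms of A3).

Two questions remain. We proved that the constant is optimal near the Dirichlet process, and that the rate is attained near $\mathrm{PD}(\alpha,\theta)$ for $\alpha\in[0,1)$ and $\theta>0$. We do not know whether the rate is attained near other Gibbs-type priors, such as those with $-\infty<\alpha<0$. It would also be interesting to find the corresponding threshold for the hierarchical models discussed in [3].

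## SUPPLEMENTARY MATERIAL

### S1. Proof of Proposition 1

Assume A1) throughout. We write $(\lambda,\sigma)$ for the concatenation of two lists and $j^r$ for $r$ parts equal to $j$. Put $\bar g=1-g$ and $\Omega[a,b)=\sum_{a\le m<b}\omega_m$. For $\lambda\sim\lambda'$ let
$$D_\sigma(\lambda,\lambda')=\log\frac{p(\lambda,\sigma)}{p(\lambda',\sigma)},$$
and write $D$ when $\sigma$ is empty.

Let $\lambda\sim\lambda'$ have size $n$. The numbers $\log(g(\lambda)/g(\lambda'))$ and $\log(\bar g(\lambda')/\bar g(\lambda))$ have the same sign, and their sum is the log odds ratio. Hence
$$\left|\log\frac{g(\lambda)}{g(\lambda')}\right|\le\omega_n,\qquad\left|\log\frac{\bar g(\lambda)}{\bar g(\lambda')}\right|\le\omega_n .\tag{6}$$
Iterating the first inequality gives
$$|D_{1^r}(\lambda,\lambda')-D(\lambda,\lambda')|\le\Omega[n,n+r).\tag{7}$$
We also have
$$p(\lambda+e_l)\ge p(\lambda+e_i)\qquad\text{if }\lambda_l\ge\lambda_i .\tag{8}$$
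This follows by symmetrizing (1) in two indices, since $(x-y)(x^uy^v-y^ux^v)\ge0$ for $u\ge v$ and $x,y\ge0$.

The departure from the Gibbs form at size $n$ is measured by
$$\Delta_n=\inf_{\beta\ge0}\ \max_{\lambda\sim\lambda',\ |\lambda|=n}\left\{D(\lambda,\lambda')-\log\frac{W_\beta(\lambda)}{W_\beta(\lambda')}\right\}.$$

**LEMMA 1.** *If $\liminf_n\Delta_n\le\delta<\infty$, then $d(\mathscr P,\mathscr Q)\le\delta$ for some Gibbs-type prior $\mathscr Q$.*

*Proof.* Along a sequence $N\to\infty$ we can choose $\beta_N$ and functions $q_N(\lambda)=V^{N}_{N,k}W_{\beta_N}(\lambda)$, on lists of size $N$, such that
$$e^{-\delta-o(1)}p\le q_N\le p.$$
Extend $q_N$ to smaller sizes by (2). The inequalities are preserved. So is the form $V^N_{n,k}W_{\beta_N}(\lambda)$, because
$$W_\beta(\lambda,1)=W_\beta(\lambda),\qquad\sum_iW_\beta(\lambda+e_i)=\big(k+\beta(n-k)\big)W_\beta(\lambda).$$
The numbers $1+\beta_N=q_N(3,1)/q_N(2,2)$ are bounded. A diagonal subsequence therefore converges to a solution $q=V_{n,k}W_\beta$ of (2) with $e^{-\delta}p\le q\le p$.

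Apply F1 to $q$, $p-q$ and $q-e^{-\delta}p$. The measure corresponding to $q$ lies between $e^{-\delta}\mathscr P$ and $\mathscr P$. Its normalization is the required prior. ∎

**LEMMA 2.** *There is $m_0$, depending on $\mathscr P$, with the following property. If $m\ge m_0$ is an integer and $\Omega(e^{m^2})\le\log m$, then*
$$p(\tau+e_l)\le m^{10}p(\tau+e_i)$$
*for every list $\tau$ with $|\tau|\le m$ and all $i,l$.*

*Proof.* Put $K=m^4$ and $K'=K^{m+1}$. All lists below have size at most $K'+m\le e^{m^2}$, so each use of (6) or (7) costs a factor at most $m$.

Call $d=|\lambda|-k$ the *excess* of a list with $k$ parts. For $d\le k$ put
$$c(d,k)=p(2^d,1^{k-d}),\qquad U(\lambda)=p(\lambda)/c(d,k).$$
If such a list has a part $j+1\ge3$, then it also has a singleton. Replacing $(j+1,1)$ by $(j,2)$ does not increase $p$, by (8). Repeating this shows that $U\ge1$.

For $0\le d\le m$ let
$$Z_d=\sum_{b\in\{1,\dots,K\}^d}p(1^K+e_{b_1}+\cdots+e_{b_d}).$$
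We claim that
$$K^dc(d,K)\le Z_d\le2K^dc(d,K).\tag{9}$$
The lower bound follows from $U\ge1$, and the upper bound is trivial for $d\le1$. For $d\ge2$, split $Z_d=Z_d^=+Z_d^{\ne}$ according to whether $b_1=b_2$. With $x=p(3,1)/p(2,2)$, inequality (7) gives
$$\frac{Z_2^=}{Z_2^{\ne}}=\frac{p(3,1^{K-1})}{(K-1)\,p(2,2,1^{K-2})}\le\frac{x\,e^{\Omega[4,K+2)}}{K-1}.$$
Summing over $b_{d+1}$ multiplies each term of $Z_d$ by its own value of $\bar g$. By (6), passing from $d$ to $d+1$ thus multiplies $Z_d^=/Z_d^{\ne}$ by at most $e^{\omega_{K+d}}$. It follows that $Z_d^=\le xmZ_d/(K-1)$.

By symmetry, the terms with a repeated index contribute at most $\binom d2Z_d^=$. This is at most $Z_d/2$ for large $m$. Every other term equals $c(d,K)$, which proves (9). By (9) and (7),
$$U(\lambda)\le2mK^m\qquad\text{if $\lambda$ has $K'$ parts and excess at most }m.\tag{10}$$

Now let $\tau$ have excess $d\le m-1$. Append singletons to obtain lists $\tau_K$ and $\tau'$ with $K$ and $K'$ parts. The ratio $Z_{d+1}/Z_d$ is a weighted average of $\bar g$ over lists $\lambda\sim\tau_K$. Hence (6) and (9) give
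$$\frac{p(\tau_K+e_l)}{p(\tau_K)}\le\bar g(\tau_K)\le2mK\,\frac{c(d+1,K)}{c(d,K)}.$$
That is, $U(\tau_K+e_l)\le2mK\,U(\tau_K)$. Two uses of (7) yield
$$U(\tau'+e_l)\le2m^3K\,U(\tau').\tag{11}$$

Let $e_*$ raise one of the appended singletons of $\tau'$. By (10), the sum of $U(\tau'+e_l)$ over the parts of $\tau$ is at most $2m^2K^m\le K'\le K'U(\tau'+e_*)$. Therefore (2) gives
$$\bar g(\tau')p(\tau')\le2K'p(\tau'+e_*).$$
On the other hand,
$$\bar g(\tau')\ge\frac{\bar g(2^d,1^{K'-d})}m\ge\frac{K'-d}{m}\,\frac{c(d+1,K')}{c(d,K')}\ge\frac{K'}{2m}\,\frac{c(d+1,K')}{c(d,K')}.$$
These two inequalities and (8) show that $U(\tau')\le4mU(\tau'+e_*)\le4mU(\tau'+e_i)$. With (11), we obtain $p(\tau'+e_l)\le8m^8p(\tau'+e_i)$. Removing the singletons by (7) gives the factor $8m^9\le m^{10}$. ∎

Let $F_4(n)=\lceil\exp\exp\exp\exp(2n)\rceil$ and $F_1(n)=\lceil e^{n^2}\rceil$. By (4), $s(F_c(n))-s(n)\to c$ for $c=1,4$.

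**LEMMA 3.** *For all sufficiently large $n$ such that $\Omega(F_4(n))\le n$,*
$$\Delta_n\le\Omega[n,F_4(n))+O\big(n^3(4/5)^n\big).$$

*Proof.* Put $\delta=5^{-n}$ and $\eta=(4/5)^n$.

*Step 1: a range with small errors.* Let $a_0=5^n$ and $a_{i+1}=a_i^{17^n}$, and let $a_*=a_{n5^n}$. For large $n$,
$$\log\log(a_*^2)=n^25^n\log17+\log(2n\log5)\le e^{2n},$$
so $e^{a_*^2}\le F_4(n)$. By the pigeonhole principle, $\Omega[a_i,a_{i+1})\le\delta$ for some $i<n5^n$. Fix $a=a_i$, and put
$$b_j=a^{16^{\,n+1-j}},\qquad1\le j\le n.$$
Then $b_n=a^{16}$, $b_j=b_{j+1}^{16}$ and $\sum_{a\le m\le b_1}\omega_m\le\delta$. For $a\le m\le b_1$ we have $\Omega(e^{m^2})\le n\le\log m$, so Lemma 2 applies to every such $m$.

*Step 2: appending larger parts.* We prove by induction on $j\le n$ that
$$|D_{j^r}(\lambda,\lambda')-D(\lambda,\lambda')|\le4^{j-1}\delta\qquad\text{if }\lambda\sim\lambda',\ \ |\lambda|\ge a,\ \ |\lambda|+jr\le b_j .\tag{12}$$
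For $j=1$ this is (7).

Assume (12) for some $j<n$. Put $m=b_{j+1}$ and $M=m^{14}$, and note that $m+jM\le b_j$. Let $\lambda\sim\lambda'$ satisfy $|\lambda|\ge a$ and $|\lambda|+(j+1)r\le m$. We will append $M$ parts equal to $j$, raise $r$ of them one at a time, and then remove the others.

For $0\le i<r$ let $\sigma=(\lambda,(j+1)^i)$. Lemma 2, applied to $(\sigma,j)$, gives $p(\sigma+e_l,j)\le m^{10}p(\sigma,j+1)$ for each part $l$ of $\sigma$. By (12) for $j$, and because $e^\eta\le2$,
$$p(\sigma+e_l,j^{M-i})\le2m^{10}\,p(\sigma,j+1,j^{M-i-1}).$$
Since $\sigma$ has at most $m$ parts, the addition rule becomes
$$\bar g(\sigma,j^{M-i})\,p(\sigma,j^{M-i})=(M-i)\,p(\sigma,j+1,j^{M-i-1})\,(1+\xi),$$
where $0\le\xi\le2m^{11}/(M-m)\le m^{-2}$. The same holds with $\lambda'$ in place of $\lambda$.

Put $E_i=D_{((j+1)^i,\,j^{M-i})}(\lambda,\lambda')$. Dividing the two identities and using (6), we find
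$$|E_{i+1}-E_i|\le\omega_{|\lambda|+jM+i}+m^{-2}.$$
Hence $|E_r-E_0|\le\delta+1/m\le2\delta$. By (12) for $j$, both $|E_0-D(\lambda,\lambda')|$ and $|E_r-D_{(j+1)^r}(\lambda,\lambda')|$ are at most $4^{j-1}\delta$. The total error is at most $2\cdot4^{j-1}\delta+2\delta\le4^j\delta$, which completes the induction.

Applying (12) for $j=1,\dots,n$ in turn gives
$$|D_\sigma(\lambda,\lambda')-D(\lambda,\lambda')|\le\eta\tag{13}$$
whenever $|\lambda|\ge a$, $|\lambda|+|\sigma|\le a^{16}$ and all parts of $\sigma$ are at most $n$.

*Step 3: linearity.* For $1\le j\le n$ define
$$r_j=\frac{p(j+1,1,1^a)}{p(j,2,1^a)}.$$
Then $r_1=1$, and $r_j\ge1$ by (8). If $\sigma$ has parts at most $n$ and $a\le|\sigma|\le a^3$, then
$$\left|\log\frac{p(j+1,1,\sigma)}{p(j,2,\sigma)}-\log r_j\right|\le2\eta .\tag{14}$$
Indeed, by (13) both logarithms are within $\eta$ of $\log\{p(j+1,1,\sigma,1^a)/p(j,2,\sigma,1^a)\}$.

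For $2\le j<n$ take $\mu=(j^{2a})$ and $\mu'=((j-1)^a,(j+1)^a)$, so that $\mu\sim\mu'$. By (2) and (14), up to factors in $[e^{-2\eta},e^{2\eta}]$,
$$\bar g(\mu,1)\frac{p(\mu,1)}{p(\mu,2)}\ \text{ equals }\ 1+2ar_j,\qquad\bar g(\mu',1)\frac{p(\mu',1)}{p(\mu',2)}\ \text{ equals }\ 1+ar_{j-1}+ar_{j+1}.$$
By (6) and (13), the logarithms of the two left sides differ by at most $\delta+2\eta$. The logarithms of the right sides therefore differ by at most $7\eta$. For large $n$ this implies
$$|r_{j+1}-2r_j+r_{j-1}|\le(e^{7\eta}-1)(2r_j+1/a)\le24\eta r_j .$$

Put $\beta=r_2-1\ge0$ and $\rho_j=1+(j-1)\beta$. Then
$$r_j-\rho_j=\sum_{i=2}^{j-1}(j-i)(r_{i+1}-2r_i+r_{i-1}),$$
so $|r_j-\rho_j|\le12n^2\eta\max_{i<j}r_i$. The sequence $\rho_j$ is nondecreasing, and $24n^2\eta\le1/2$ for large $n$. Induction on $j$ now gives $r_j\le2\rho_j$ and $|r_j-\rho_j|\le24n^2\eta\rho_j$. Thus
$$\log r_j=\log\rho_j+O(n^2\eta),\qquad j\le n.\tag{15}$$

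*Step 4: the Gibbs form.* Let $\lambda$ have size $n$ and $k$ parts. Starting from $(\lambda,1^{a+n})$, repeatedly replace a pair $(j+1,1)$, with $j\ge2$, by $(j,2)$. At least $a$ other singletons are always present, so (14) applies to every replacement. After at most $n$ replacements we reach a list of ones and twos that depends only on $(n,k)$. By (14) and (15),
$$\log p(\lambda,1^{a+n})=C_{n,k}+\log W_\beta(\lambda)+O(n^3\eta),$$
where $C_{n,k}$ does not otherwise depend on $\lambda$. Subtract this identity for two lists $\lambda\sim\lambda'$, and remove the singletons by (7). Since $a+2n\le F_4(n)$, the lemma follows. ∎

**LEMMA 4.** *If $d(\mathscr P,\mathscr Q)<\infty$ for a Gibbs-type prior $\mathscr Q$, then $\Delta_n\le\Omega[n,F_1(n))+o(1)$.*

*Proof.* If $\mathscr Q$ has index $-\infty$, then $\mathscr P$ is also carried by the uniform vectors, and $\Delta_n=0$. So let the index $\alpha$ be finite. Write $h=\mathrm d\mathscr P/\mathrm d\mathscr Q$, with $0<h_-\le h\le h_+<\infty$. Let $q$ be the EPPF of $\mathscr Q$. Then $H(\lambda)=p(\lambda)/q(\lambda)$ is the posterior mean of $h$ under $\mathscr Q$.

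Let $\lambda$ have size $n$ and $k$ parts, and put $r=F_1(n)-n$ and $K=k+r$. By F3,
$$H(\lambda,1^r)=\mathbb E\,\Phi(G_1,\dots,G_K).$$
Here the $G_i$ are independent, with law $\mathrm{Gamma}(\lambda_i-\alpha)$ for $i\le k$ and $\mathrm{Gamma}(1-\alpha)$ otherwise. The function $\Phi$ is symmetric, takes values in $[h_-,h_+]$, and depends on $\lambda$ only through $(n,k)$.

We may therefore permute the $G_i$ at random and use the standard second moment bound for mixtures. With respect to $K$ independent $\mathrm{Gamma}(1-\alpha)$ variables, the permuted vector has a density $f$. It is the average, over injections $\iota:\{1,\dots,k\}\to\{1,\dots,K\}$, of
$$f_\iota(y)=\prod_{i=1}^k\frac{y_{\iota(i)}^{\lambda_i-1}}{(1-\alpha)_{\lambda_i-1}} .$$
Each $f_\iota$ has mean one and second moment
$$\prod_{i=1}^k\frac{(1-\alpha)_{2\lambda_i-2}}{\{(1-\alpha)_{\lambda_i-1}\}^2}\le\Big(1+\frac n{1-\alpha}\Big)^n .$$
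Injections with disjoint images give independent terms. Two independent uniform injections have intersecting images with probability at most $k^2/K$. Hence
$$\operatorname{Var}f\le\frac{n^2}{r}\Big(1+\frac n{1-\alpha}\Big)^n\longrightarrow0 .$$

Thus $H(\lambda,1^r)$ is within $h_+\sqrt{\operatorname{Var}f}$ of a number depending only on $(n,k)$. Since $H\ge h_-$, we get $\log\{H(\lambda,1^r)/H(\lambda',1^r)\}=o(1)$, uniformly over $\lambda\sim\lambda'$. With $\beta=1/(1-\alpha)$, this says that
$$D_{1^r}(\lambda,\lambda')=\log\frac{W_\beta(\lambda)}{W_\beta(\lambda')}+o(1).$$
The lemma follows from (7). ∎

**LEMMA 5.** *Suppose $\gamma<\infty$, and let $c\in\{1,4\}$. There is a sequence of integers $n\to\infty$ along which $\Omega(F_c(n))\le n$ and $\Omega[n,F_c(n))\le c\gamma+o(1)$.*

*Proof.* Take $N\to\infty$ along a sequence with $\Omega(N)=(\gamma+o(1))s(N)$. Put $n_0=\lceil(\gamma+1)s(N)\rceil$ and $n_{j+1}=F_c(n_j)$. Let $J$ be the largest index with $n_J\le N$.

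We have $n_0\to\infty$, $s(n_0)=o(s(N))$, and $s(n_{j+1})-s(n_j)=c+o(1)$ uniformly in $j$. Therefore $J=(1+o(1))s(N)/c$. For some $j<J$,
$$\Omega[n_j,n_{j+1})\le\Omega(N)/J=c\gamma+o(1).$$
Moreover, $\Omega(n_{j+1})\le\Omega(N)\le n_0\le n_j$ for large $N$. ∎

*Proof of Proposition 1.* We may assume $\gamma<\infty$. Lemma 5 with $c=4$ and Lemma 3 give $\liminf\Delta_n\le4\gamma$. By Lemma 1, $\mathscr P$ is at finite distance from a Gibbs-type prior.

Lemma 4 is now available. Together with Lemma 5 for $c=1$, it gives $\liminf\Delta_n\le\gamma$. A second application of Lemma 1 produces a Gibbs-type $\mathscr Q$ with $d(\mathscr P,\mathscr Q)\le\gamma$.

If $\gamma=0$, then $\mathscr P=\mathscr Q$. Conversely, a Gibbs-type prior has $g=V_{n+1,k+1}/V_{n,k}$, so all its $\omega_n$ vanish. ∎

### S2. Proofs of Propositions 2 and 3

**Elementary inequalities.** Put $L(y)=\ell(y)/y=\ell(\max\{1,\log y\})$. This function is nondecreasing, and $L(y)\ge\max\{1,\log y\}$.

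The function $\ell(y)/y^2$ is nonincreasing. This is clear on $[1,e]$. At $y=e^u$ it equals $ue^{-u}$ for $1\le u\le e$, and $(\ell(u)/u^2)\,u^2e^{-u}$ for $u\ge e$, so the claim follows by induction. Hence, for $c,y\ge1$,
$$c\,\ell(y)\le\ell(cy)\le c^2\ell(y),\qquad L(y^c)\le c^2L(y),\qquad L(4y^2)\le16L(y).\tag{16}$$

Since $T_x$ is nondecreasing, integrating in (5) from any $v_0\ge R$ gives
$$\sqrt{2Y(x)}\ge s(T_x(v_0))-s(v_0).\tag{17}$$

**A coupling.** Fix $\alpha\in[0,1)$ and $\theta>0$. Let $C_1,\dots,C_{n+1}$ be independent *clusters* of atoms. Each consists of a distinguished $\mathrm{Gamma}(1-\alpha)$ atom and an independent copy of $\Xi_\alpha$. The total mass of a cluster is standard exponential.

Take a partition of $\{1,\dots,n\}$ with block sizes $\lambda$. In each block, merge the distinguished atom of the first cluster with all atoms of the other clusters of that block. This produces a $\mathrm{Gamma}(\lambda_i-\alpha)$ atom and leaves one copy of $\Xi_\alpha$. Add an independent $\Xi_\theta$, and call the resulting ranked sequence $x$. Let $x'$ be $x$ together with the atoms of $C_{n+1}$.

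By F4, the normalizations of $x$ and $x'$ follow the posteriors of $\mathrm{PD}(\alpha,\theta)$ given $\lambda$ and $(\lambda,1)$. Suppose a prior has density proportional to a positive, bounded, scale invariant function $h$ with respect to $\mathrm{PD}(\alpha,\theta)$. Then it satisfies A1), and
$$g(\lambda)=\frac{\theta+k\alpha}{\theta+n}\cdot\frac{\mathbb E\,h(x')}{\mathbb E\,h(x)} .\tag{18}$$

Put $A_n=\exp\{(\log\log n)^3\}$. In the next lemma, constants and $o(1)$ terms may depend on $\alpha,\theta,\epsilon,R$, but not on $\lambda$.

**LEMMA 6.** *For large $n$ and every $\lambda$ of size $n$, the following hold.*

*i) There is an event $G$, with $\Pr[G^c]=O(n^{-2})$, on which one of two alternatives occurs. Either $\kappa(x)=\kappa(x')=0$, or else $x_1'=x_1>A_n$, all added atoms are at most $2\log n$, and $\kappa(x')\le\kappa(x)$.*

*ii) For every bounded measurable $f\ge0$,*
$$\mathbb E\big[f(x)\,|\kappa(x')-\kappa(x)|\big]\le\frac{(1-3\epsilon)^{-4}\,\mathbb Ef(x)+o(1)\sup f}{\ell(n)} .$$

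*Proof. Step 1: the event $G$.* Put $t_0=\epsilon\log n$ and $t_2=2\log n$. Let $m_j(t)$ be the total mass of the atoms of $C_j$ of size at least $t$, and let $M(t)$ be the same quantity for $x$. Put
$$S(t)=\sum_{j\le n}m_j(t),\qquad m(t)=m_{n+1}(t),\qquad\mu(t)=\mathbb E\,m(t).$$
Merging atoms cannot decrease the mass above a threshold, so $M(t)\ge S(t)$.

For large $n$ and $t_0\le t\le t_2$,
$$\frac{e^{-t}}{\log n}\le\Pr[m(t)>0]\le e^{-t}.\tag{19}$$
The upper bound comes from the total mass of the cluster. The lower bound comes from its distinguished atom, which exceeds $t$ with probability at least a constant times $(t+1)^{-\alpha}e^{-t}$.

For $t\le t_0$ it follows that $\mu(t)\ge\mu(t_0)\ge t_0n^{-\epsilon}/\log n=\epsilon n^{-\epsilon}$. Also $\mathbb E\,m(t)^2\le2$. A sum of independent nonnegative variables $\xi_j$ falls at least $y$ below its mean with probability at most $\exp\{-y^2/(2\sum_j\mathbb E\xi_j^2)\}$ (Maurer [14]). Therefore
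$$\Pr[S(t)<(1-\epsilon)n\mu(t)]\le\exp\{-\epsilon^4n^{1-2\epsilon}/4\},\qquad0<t\le t_0 .\tag{20}$$

Let $G_0=\{S(t_0)\ge(1-\epsilon)n\mu(t_0)\}$. On $G_0$, for large $n$,
$$M(t_0)\ge t_0\,n^{1-2\epsilon}.\tag{21}$$
Let $G$ be the event that $G_0$ holds, that $C_{n+1}$ has mass at most $t_2$, and that $x'$ has mass at most $2n$. The last mass is $\mathrm{Gamma}(\theta+n+1)$, so $\Pr[G^c]=O(n^{-2})$.

*Step 2: proof of i).* Suppose $G$ holds and $x_1\le A_n$. Then also $x_1'\le A_n$. Both $T_x(A_n)$ and $T_{x'}(A_n)$ are at least $M(t_0)/A_n\ge n^{1/3}$. By (4),
$$s(n^{1/3})=s(n)-o(1),\qquad s(A_n)=1+s((\log\log n)^3)=s(n)-1+o(1).$$
Thus (17) gives $\kappa(x)=\kappa(x')=0$.

Suppose instead that $G$ holds and $x_1>A_n$. Then $x_1'=x_1$. Write $T=T_x$, $T'=T_{x'}$ and $v=x_1/t$. For $t\le x_1$,
$$T(v)=\frac{M(t)}{x_1},\qquad T'(v)=\frac{M(t)+m(t)}{x_1},\qquad m(t)\le t_2\le x_1\le M(t).$$
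Hence $T\le T'\le\min\{2T,n\}$. In particular $\kappa(x')\le\kappa(x)$, which proves i).

On the same event we can bound the decrease. Since $\ell$ is increasing,
$$s(T'(v))-s(T(v))\le\frac{m(t)}{M(t)L(T(v))},$$
and $m(t)=0$ for $t>t_2$. Put $B=\max\{\epsilon,\sqrt{2Y(x)}\}$. The function $y\mapsto\chi(\sqrt{2y})$ has Lipschitz constant at most $1/((1-2\epsilon)B)$ on $[Y(x),\infty)$. Changing variables from $v$ to $t$ in (5), we obtain
$$\kappa(x)-\kappa(x')\le\frac1{(1-2\epsilon)B}\int_0^{t_2}\mathbf 1\{T'(v)>v\}\,\frac{m(t)}{M(t)\,L(T(v))}\,\frac{\mathrm dt}{t\,L(v)} .\tag{22}$$
To prove ii), we split this integral at $t_0$.

*Step 3: the range $t\le t_0$.* On $G_0\cap\{x_1>A_n\}$ define
$$w(t)=\frac{\mathbf 1\{v\le\min(n,2T(v))\}}{B\,L(T(v))\,t\,L(v)},$$
and put $w=0$ elsewhere. The pair $(x,w)$ is independent of $C_{n+1}$. Also, $w(t)\le\mathbf 1\{t\ge1/n\}/(\epsilon t)$. We claim the deterministic bound
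$$\int_0^{t_0}w(t)\,\mathrm dt\le\frac{1+o(1)}{(1-3\epsilon)^2L(n)} .\tag{23}$$

Put $v_0=x_1/t_0$, which exceeds $R$. If $v_0>n$, the integral is zero. Otherwise it equals
$$\frac1B\int_{v_0}^n\frac{\mathbf 1\{v\le2T(v)\}}{L(T(v))}\,\mathrm ds(v).$$
Let $z=s(n)-s(v_0)$. There are two cases.

- If $v_0>n^\epsilon$, then $z=o(1)$ by (4). On the support of the integrand $T(v)\ge n^{\epsilon/2}$, so $L(T(v))\ge(\epsilon/2)^2L(n)$ by (16). Since $B\ge\epsilon$, the integral is $o(1/L(n))$.
- If $v_0\le n^\epsilon$, then $T(v_0)=M(t_0)/(t_0v_0)\ge n^{1-3\epsilon}$ by (21). Hence $L(T(v))\ge(1-3\epsilon)^2L(n)$ for $v\ge v_0$. By (17) and (4), $B\ge\max\{\epsilon,z-o(1)\}$, so $z/B\le1+o(1)$.

This proves (23). On $G\cap\{x_1>A_n\}$ we have $m(t)\le M(t)$, and therefore
$$\frac{m(t)}{M(t)}\le\frac{m(t)}{(1-\epsilon)n\mu(t)}+\mathbf 1\{S(t)<(1-\epsilon)n\mu(t)\}.$$
Multiply by $f(x)w(t)/(1-2\epsilon)$, integrate, and take expectations. For the first term use independence and (23). For the second use (20) and the pointwise bound on $w$. The range $t\le t_0$ thus contributes at most
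$$\frac{\mathbb Ef(x)}{(1-\epsilon)(1-2\epsilon)(1-3\epsilon)^2\,\ell(n)}+\frac{o(1)\sup f}{\ell(n)}\tag{24}$$
to the expectation in ii).

*Step 4: the range $t_0<t\le t_2$.* Let $N(t)$ be the number of $j\le n+1$ with $m_j(t)>0$. Wherever the integrand of (22) is nonzero,
$$1\le N(t)\le\frac{M(t)+m(t)}t=T'(v)\,v<T'(v)^2\le4T(v)^2 .$$
So $L(N(t))\le16L(T(v))$ by (16). Moreover, $m(t)/M(t)\le2m(t)/(S(t)+m(t))$ and $tL(v)\ge t_0L(A_n/t_2)$. This part of (22) is therefore at most a constant times
$$\frac1{t_0L(A_n/t_2)}\int_{t_0}^{t_2}\frac{m_{n+1}(t)}{\sum_{j\le n+1}m_j(t)}\,\frac{\mathbf 1\{N(t)\ge1\}}{L(N(t))}\,\mathrm dt ,$$
where the integrand is read as zero if $N(t)=0$. By exchangeability of the clusters, the expectation of the integral is $J_n/(n+1)$, where
$$J_n=\int_{t_0}^{t_2}\mathbb E\,\frac{\mathbf 1\{N(t)\ge1\}}{L(N(t))}\,\mathrm dt .$$

Put $t_1=\log n-\log\log n$. By (19), $N(t)$ is binomial with mean between $e^{t_1-t}$ and $(n+1)e^{-t}$. The integrand of $J_n$ is bounded as follows.

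- For $t\le t_1-2$, it is at most $4e^{-(t_1-t)}+1/(t_1-t-1)$. Here we use Chebyshev's inequality for the event that $N(t)$ is below half its mean, and $L(y)\ge\log y$ otherwise.
- For $t_1-2<t\le\log n$, it is at most one.
- For $t>\log n$, it is at most $(n+1)e^{-t}$.

Thus $J_n=O(\log\log n)$. By (16),
$$L(A_n/t_2)\ge\ell\big(\tfrac12(\log\log n)^3\big)\ge\tfrac12(\log\log n)^2\,\ell(\log\log n).$$
Since $\ell(n)=n\log n\cdot\ell(\log\log n)$, this range contributes $O\big(\sup f/(\ell(n)\log\log n)\big)$.

Finally, $G^c$ contributes $O(n^{-2}\sup f)$, and $\ell(n)\le n(\log n)^2$ for large $n$. Together with (24), this proves ii). ∎

We need one more observation. In the stick-breaking representation of $\mathrm{PD}(\alpha,\theta)$, the factors are independent Beta variables with full support. Hence $\mathrm{PD}(\alpha,\theta)$ gives positive mass to every ball of ranked probability vectors, for the distance $\sum_i|P_i-P_i'|$.

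*Proof of Proposition 2.* Take $\alpha=0$ and $R=2$, and choose $\epsilon$ with $(1-3\epsilon)^{-4}<1+\varepsilon$. Let $\mathscr P$ have density proportional to $h=e^{\delta\kappa}$ with respect to $\mathrm{PD}(0,\theta)$.

If $P_1\ge1/2$, then $T\le2$, so $\kappa=1$. Near a uniform vector on sufficiently many species, $s(T(2))-s(2)\ge1$, so $\kappa=0$ by (17). Both events have positive probability. Hence $d(\mathscr P,\mathrm{PD}(0,\theta))=\delta$.

Any Gibbs-type prior at finite distance from $\mathscr P$ is equivalent to $\mathrm{PD}(0,\theta)$, and so has $K_n/\log n\to\theta$ almost surely. By F2 it equals $\mathrm{PD}(0,\theta)$. Therefore $\Delta(\mathscr P)=\delta$.

On $G$ we have $0\le h(x)-h(x')\le\delta h(x)(\kappa(x)-\kappa(x'))$. Put $\varrho=\mathbb Eh(x')/\mathbb Eh(x)$. Lemma 6 with $f=h$ gives, uniformly in $\lambda$,
$$-O(n^{-2})\le1-\varrho\le\frac{\delta(1-3\epsilon)^{-4}+o(1)}{\ell(n)} .$$
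By (18),
$$\log\frac{\mathrm{odds}(\lambda)}{\theta/n}=\log\varrho-\log\Big(1+\frac{\theta(1-\varrho)}n\Big)=(1+o(1))(\varrho-1).$$
For large $n$, all these numbers lie in a single interval that contains zero and has length at most $(1+\varepsilon)\delta/\ell(n)$. This proves both displayed bounds. The last assertion follows by summation and from Proposition 1. ∎

*Proof of Proposition 3.* Fix $\epsilon$. Let $\rho\in(0,1)$, and let $\varphi\ge0$ be a bounded measurable function of those ratios $x_i/x_1$ that are at least $\rho$. For $c>0$ put $h=c+\varphi\kappa$.

For large $n$ we have $2\log n<\rho A_n$. By Lemma 6 i), on $G$ either both values of $\kappa$ vanish or $\varphi(x')=\varphi(x)$. Lemma 6 ii) then gives $\mathbb E|h(x')-h(x)|=O(1/\ell(n))$. Now $h\ge c$, and $(\theta+k\alpha)/(\theta+n)\le(\theta+\alpha)/(\theta+1)<1$. So (18) shows that the prior with density proportional to $h$ belongs to $\mathcal C$.

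The ratios $P_i/P_1$ determine the weights. By truncation and martingale convergence as $\rho\downarrow0$, the functions $\varphi$ therefore approximate every probability density in mean under $\mathrm{PD}(\alpha,\theta)$. Since $\kappa=1$ when $P_1\ge1/R$, we have $c+\varphi\kappa\to\varphi$ in mean as $c\to0$ and $R\to\infty$. This proves the assertion on total variation.

For an arbitrary prior, cover the ranked probability vectors by countably many small balls. Assign each vector to the first ball containing it. Then replace the mass assigned to each ball by the same mass of $\mathrm{PD}(\alpha,\theta)$ conditioned on that ball. The result is absolutely continuous. By coupling the observations, the sum in (1) is $|\lambda|$-Lipschitz in the weights. Hence the EPPFs converge as the radius tends to zero, and the first assertion completes the proof. ∎

### S3. Proof of Proposition 4

Let $\mathscr Q$ be the ranked $M$-dimensional symmetric Dirichlet distribution with parameter one. Let $\mathscr P$ have density proportional to
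$$h=1+\mathbf 1\{P_M\ge1/(2M)\}$$
with respect to $\mathscr Q$. By F2, a Gibbs-type prior equivalent to $\mathscr Q$ has density proportional to a power of $\prod_iP_i$. Since $h$ takes exactly two values, each with positive probability, $\mathscr P$ is not of Gibbs type.

Let $H(\lambda)$ be the posterior mean of $h$ under $\mathscr Q$. For $k<M$,
$$g(\lambda)=\frac{M-k}{M+n}\cdot\frac{H(\lambda,1)}{H(\lambda)} .$$
Under $\mathscr Q$, given $\lambda$, an unobserved species has weight $\mathrm{Beta}(1,n+M-1)$. Given $(\lambda,1)$, the last species has weight $\mathrm{Beta}(2,n+M-1)$. Each of these exceeds $1/(2M)$ with probability $O(e^{-cn})$, for some $c>0$ depending only on $M$.

Hence $H(\lambda)$ and $H(\lambda,1)$ are both $1+O(e^{-cn})$, uniformly in $\lambda$. Since $(M-k)/(M+n)\to0$, it follows that $\omega_n=O(e^{-cn})$. ∎
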